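\documentclass[letterpaper,12pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\bE{{\bf E}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}

\title{\Large\bf Characterization of Quasilinear Quantum Stochastic Systems\\ with Quadratic Coupling by Completing the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This note considers open quantum systems with canonically commuting observables and quadratic coupling to boson fields. Vladimirov and Petersen showed that, if the commutation matrix is nonsingular and the coupling obeys the constraints imposed by preservation of the commutation relations, then a particular cubic Hamiltonian makes the drift of the observables affine. We give a short proof of this theorem by completing a cube: the cubic Hamiltonian and the cubic terms of the dissipator add up to a triple commutator, which annihilates the observables. The same identity yields the drift coefficients and the closedness of the moment equations of all orders. The accompanying criterion for preservation of the commutation relations and the covariance equation are obtained from one application of the quantum Ito rule. As in the original work, the treatment is algebraic, and self-adjointness of polynomials is understood formally.
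\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The subject of this note is a class of nonlinear quantum stochastic differential equations (QSDEs) \cite{P} whose moments can be computed exactly. For observables satisfying canonical commutation relations (CCRs), the familiar solvable model has a quadratic Hamiltonian and linear coupling to the fields \cite{JNP}. Vladimirov and Petersen \cite{VP} extended it to \emph{quasilinear} systems, in which the coupling is quadratic while the drift and the dispersion are both affine. Their main result \cite[Theorem~2]{VP} assumes a nonsingular CCR matrix and the constraints on the coupling which come from CCR preservation, and exhibits a cubic Hamiltonian that generates such a system. Its proof uses a formula for the decoherence operator, a constancy criterion for a quadratic function of the dispersion matrix, and the extraction of a leading term \cite[Lemmas 1, 4, 5]{VP}. That term is then matched with a separately computed Hamiltonian contribution. Later, physical realizability of more general nonlinear QSDEs was characterized in \cite{EWP} through a calculus of operator antiderivatives. Closed moment hierarchies were studied in \cite{Z,BZ}.

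In the present note, we derive the main theorem of \cite{VP}, under the same assumptions, from an index symmetry and the binomial expansion of a triple commutator. The expansion has coefficients $1,-3,3,-1$. The dissipator supplies the two middle terms, and the cubic Hamiltonian supplies the two outer ones. This proof occupies the first part of Section~\ref{sec:cub} and needs only the definitions of Section~\ref{sec:sys}. It also gives the drift coefficients, which were not computed in \cite{VP}. The other two theorems of that paper are reproved in Sections~\ref{sec:CCR} and~\ref{sec:stab}, with the same numbering, and one term of its covariance equation is shown to be always zero.

Several ingredients are known. The symmetry of the cubic coefficients appears in \cite{VP}. The permutation argument for the quartic coefficients is the classical braid lemma, and its conclusion parallels the structure of quadratic symplectic maps \cite{M,LM}. The closest precedent for the method is the work of \v{Z}unkovi\v{c} \cite{Z}, who tests closedness by expanding generators in commutator and multiplication superoperators, and cancels the degree-raising part of a cubic optomechanical Hamiltonian with a tuned dissipator. The contribution here is the general identity (\ref{normal}) and the resulting proof.

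\section{OPEN QUANTUM SYSTEMS WITH QUADRATIC COUPLING}\label{sec:sys}

Throughout, the indices $j,k$ run from $1$ to $m$, and $a,b,c,d$ run from $1$ to $n$. The standard basis of $\mR^n$ is $e_1,\ldots,e_n$, and $\mS_n$ is the space of real symmetric matrices of order $n$. The fields are in the vacuum state and are represented by a vector $W$ of $m$ self-adjoint quantum Wiener processes with
\begin{equation}\label{Ito}
 \rd W\rd W^{\rT}=\Omega\,\rd t,\qquad
 \Omega=(\omega_{jk})=V+iJ/2\succcurlyeq 0 .
\end{equation}
Here, $V=(v_{jk})$ is real symmetric and $J=(J_{jk})$ is real antisymmetric. The plant is described by a column $X$ of $n$ self-adjoint observables with the CCRs
\begin{equation}\label{CCR}
 [X,X^{\rT}]:=([X_a,X_b])=i\Theta ,
\end{equation}
where $\Theta$ is a real antisymmetric matrix. Given a Hamiltonian $H$ and self-adjoint coupling operators $h_1,\ldots,h_m$, a polynomial $\xi$ of $X$ evolves as
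\begin{align}
\label{dxi}
 \rd\xi&=\cG(\xi)\rd t+i\sum_k[h_k,\xi]\rd W_k,\\
\label{gen}
 \cG(\xi)&:=i[H,\xi]+\sum_{j,k}\omega_{jk}\Big(h_j\xi h_k-\tfrac12(h_jh_k\xi+\xi h_jh_k)\Big).
\end{align}

As in \cite{VP}, we work with polynomials of $X$ algebraically. A polynomial is called self-adjoint if it is unchanged by reversing all products and conjugating the coefficients. The quantum Ito rule is assumed to apply, and the moments involved are assumed to be finite. We also use the first fundamental formula of quantum stochastic calculus \cite[Section~25]{P}. Between fixed exponential vectors (tensored with plant vectors), the matrix element of $\int Z\,\rd W_k$ equals $\int w_k\langle Z\rangle\rd t$. Here, $\langle Z\rangle$ is the matrix element of the adapted process $Z$, and $w_k$ is a locally integrable scalar function which does not depend on $Z$ and vanishes for the vacuum.

The coupling operators are taken to be quadratic:
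\begin{equation}\label{h}
 h_j:=M_jX+\tfrac12X^{\rT}R_jX ,
\end{equation}
where $M_j$ is the $j$th row of $M=(M_{ja})\in\mR^{m\times n}$, and $R_j\in\mS_n$. The CCRs and the Leibniz rule give
\begin{equation}\label{grad}
 i[u^{\rT}X+\tfrac12X^{\rT}RX,\,X]=\Theta(u+RX),\qquad u\in\mR^n,\quad R\in\mS_n .
\end{equation}
Hence, the noise coefficients $g_k:=i[h_k,X]$ are affine in $X$. The plant is \emph{quasilinear} if its drift $\cG(X)$ is affine as well, that is,
\begin{equation}\label{qlin}
 \rd X=(AX+\beta)\rd t+\sum_k g_k\rd W_k,\qquad g_k=\Theta(M_k^{\rT}+R_kX),
\end{equation}
with $A\in\mR^{n\times n}$ and $\beta\in\mR^n$. Following \cite{VP}, we put $B:=\Theta M^{\rT}$ and
\begin{equation}\label{MR}
 \cM(u):=\Theta\sum_{j,k}J_{jk}(M_j^{\rT}u^{\rT}R_k+R_juM_k)\Theta,\qquad
 \cR(T):=\Theta\sum_{j,k}J_{jk}R_jTR_k\Theta .
\end{equation}
The maps $\cE$ and $\cV$ are obtained from $\cM$ and $\cR$, respectively, on replacing $J_{jk}$ by $v_{jk}$. The conditions of interest are
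\begin{gather}
\label{C1}
 \cM=0\ \text{ on }\mR^n,\qquad \cR=0\ \text{ on }\mS_n,\\
\label{C2}
 A\Theta+\Theta A^{\rT}+BJB^{\rT}=\cV(\Theta).
\end{gather}

\section{PRESERVATION OF CANONICAL COMMUTATION RELATIONS}\label{sec:CCR}

In this section, (\ref{qlin}) is regarded as an equation in its own right, and (\ref{CCR}) is imposed only at $t=0$. We write
\[
 XX^{\rT}=P+iC/2,\qquad P_{ab}:=(X_aX_b+X_bX_a)/2,\qquad C:=-i[X,X^{\rT}],
\]
so that $P$ and $C$ have self-adjoint entries. Since $g_k^{\rT}=-(M_k+X^{\rT}R_k)\Theta$, the Ito rule yields
\begin{align}
\nonumber
 \rd(XX^{\rT})={}&\Big(AXX^{\rT}+XX^{\rT}A^{\rT}+\beta X^{\rT}+X\beta^{\rT}+B\Omega B^{\rT}\\
\nonumber
 &\quad-(\cE+\tfrac i2\cM)(X)-(\cV+\tfrac i2\cR)(XX^{\rT})\Big)\rd t\\
\label{dXX}
 &+\sum_k\big(\Theta M_k^{\rT}X^{\rT}-XM_k\Theta+\Theta R_kXX^{\rT}-XX^{\rT}R_k\Theta\big)\rd W_k .
\end{align}
Here, the last three terms of the drift are the expansion of $\sum_{j,k}\omega_{jk}g_jg_k^{\rT}$.

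\begin{thm}\label{th:CCR}
Let $X$ solve (\ref{qlin}) and satisfy (\ref{CCR}) at $t=0$, where $\Theta$ may be singular. If (\ref{C1}) and (\ref{C2}) hold, then (\ref{CCR}) holds for all $t\geqslant0$. The converse is true provided the operators $1$, $X_a$, $P_{ab}$ with $a\leqslant b$ are linearly independent at $t=0$.
\end{thm}

\begin{proof}
The entrywise skew-adjoint part of (\ref{dXX}) is
\begin{align}
\nonumber
 \rd C={}&\big(AC+CA^{\rT}+BJB^{\rT}-\cV(C)-\cM(X)-\cR(P)\big)\rd t\\
\label{dC}
 &+\sum_k(\Theta R_kC-CR_k\Theta)\rd W_k ,
\end{align}
and its noise coefficients vanish at $C=\Theta$. Under (\ref{C1}) and (\ref{C2}), the difference $C-\Theta$ therefore solves a homogeneous linear QSDE with constant scalar coefficients. Its matrix elements between exponential vectors solve a homogeneous linear ODE with zero initial condition, so that $C=\Theta$. Conversely, if $C=\Theta$ for all $t$, then the drift of (\ref{dC}) is zero. At $t=0$, its constant term gives (\ref{C2}), and the coefficients of $X_a$ and $P_{ab}$ give (\ref{C1}).
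\end{proof}

The independence proviso does not restrict the result of \cite{VP}. If $\det\Theta\neq0$, it is automatic, as is seen by commuting a linear relation twice with $X$ and using (\ref{grad}). For singular $\Theta$, it follows from the availability of Gaussian initial states with arbitrary mean, which is used in the proof of \cite[Lemma~4]{VP}. Indeed, at fixed covariance, the expectation of a nontrivial linear combination of these operators is a nonzero polynomial of the mean.

\section{CUBIC PLANT HAMILTONIAN}\label{sec:cub}

The linear and quadratic parts of the coupling (\ref{h}) are paired by $J$ into three real arrays:
\[
 N:=M^{\rT}JM,\qquad
 \tau_{abc}:=\sum_{j,k}J_{jk}(R_j)_{ab}M_{kc},\qquad
 \kappa_{abcd}:=\sum_{j,k}J_{jk}(R_j)_{ab}(R_k)_{cd}.
\]

\begin{lem}\label{lem:sym}
If $\det\Theta\neq0$, then (\ref{C1}) holds if and only if $\tau$ is symmetric in all its indices and $\kappa=0$.
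\end{lem}

\begin{proof}
After cancelling the outer factors $\Theta$ in (\ref{MR}), the equations $\cM(e_b)=0$ and $\cR(e_be_c^{\rT}+e_ce_b^{\rT})=0$ read entrywise
\[
 \tau_{abc}=\tau_{cba},\qquad \kappa_{abcd}=-\kappa_{acbd}.
\]
Both arrays are symmetric in their first two indices. Hence, $\tau$ is fully symmetric, and $\kappa_{abcd}=\kappa_{bacd}=-\kappa_{bcad}$. Three applications of this cyclic shift give $\kappa=-\kappa$. The converse is immediate.
\end{proof}

For arbitrary $\gamma\in\mR^n$ and $R_0\in\mS_n$, consider the Hamiltonian
\begin{equation}\label{H}
 H:=H_0-\Delta/12,\qquad
 H_0:=\gamma^{\rT}X+\tfrac12X^{\rT}R_0X,\qquad
 \Delta:=\sum_{a,b,c}\tau_{abc}X_aX_bX_c .
\end{equation}
This is the Hamiltonian of \cite{VP}, where $\Delta$ is written as $X^{\rT}YJMX$ with $Y:=[R_1X\ \ldots\ R_mX]$.

\begin{thm}\label{th:cub}
Suppose $\det\Theta\neq0$ and the coupling (\ref{h}) satisfies (\ref{C1}). Then the polynomial $H$ in (\ref{H}) is self-adjoint and generates the quasilinear QSDE (\ref{qlin}) with
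\begin{equation}\label{Abeta}
 A=\Theta\Big(R_0+\tfrac12N+\tfrac12\sum_{j,k}v_{jk}R_j\Theta R_k\Big),\qquad
 \beta=\Theta\Big(\gamma+\tfrac12\sum_{j,k}v_{jk}R_j\Theta M_k^{\rT}\Big).
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sym}, $\tau$ is real and symmetric, so $H$ is self-adjoint. Since also $\kappa=0$, substitution of (\ref{h}) gives
\begin{equation}\label{hJh}
 \sum_{j,k}J_{jk}h_j\xi h_k=\sum_{a,b}N_{ab}X_a\xi X_b+\tfrac12\Gamma(\xi),\qquad
 \Gamma(\xi):=\sum_{a,b,c}\tau_{abc}(X_aX_b\xi X_c-X_a\xi X_bX_c).
\end{equation}
At $\xi=1$, this equals $X^{\rT}NX$, which is a scalar by (\ref{CCR}) and the antisymmetry of $N$. With $\Omega=V+iJ/2$, the generator (\ref{gen}) therefore becomes
\[
 \cG(\xi)=i[H,\xi]-\frac12\sum_{j,k}v_{jk}[h_j,[h_k,\xi]]
 +\frac i2\sum_{a,b}N_{ab}[X_a,\xi]X_b+\frac i4\Gamma(\xi).
\]
We now complete the cube. By the symmetry of $\tau$, the eight terms of a triple commutator collect binomially:
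\begin{align*}
 \sum_{a,b,c}\tau_{abc}[X_a,[X_b,[X_c,\xi]]]
 &=\sum_{a,b,c}\tau_{abc}\big(X_aX_bX_c\xi-3X_aX_b\xi X_c+3X_a\xi X_bX_c-\xi X_aX_bX_c\big)\\
 &=[\Delta,\xi]-3\Gamma(\xi).
\end{align*}
Since $H=H_0-\Delta/12$, it follows that
\begin{align}
\nonumber
 \cG(\xi)={}&i[H_0,\xi]+\frac i2\sum_{a,b}N_{ab}[X_a,\xi]X_b-\frac12\sum_{j,k}v_{jk}[h_j,[h_k,\xi]]\\
\label{normal}
 &-\frac i{12}\sum_{a,b,c}\tau_{abc}[X_a,[X_b,[X_c,\xi]]] .
\end{align}
For $\xi=X$, the triple commutator vanishes by (\ref{CCR}). By (\ref{grad}), the other three terms are $\Theta(\gamma+R_0X)$, $\frac12\Theta NX$ and $\frac12\sum_{j,k}v_{jk}\Theta R_jg_k$, whose sum is $AX+\beta$.
\end{proof}

The identity (\ref{normal}) also accounts for the closedness of the moment dynamics. Commutation with $X_a$ lowers the degree of a polynomial, and commutation with a quadratic polynomial does not raise it. Thus, $\cG$ does not raise degrees, and the averaged equation (\ref{dxi}) is a finite linear system of ODEs for the moments up to any given order.

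Furthermore, if $\det\Theta\neq0$, then every CCR-preserving equation (\ref{qlin}) is generated by exactly one Hamiltonian of the form (\ref{H}). Indeed, (\ref{C1}) and (\ref{C2}) hold by Theorem~\ref{th:CCR}, and (\ref{Abeta}) can be solved uniquely for $\gamma$ and a real matrix $R_0$. This matrix is symmetric because
\[
 \Theta(R_0-R_0^{\rT})\Theta=A\Theta+\Theta A^{\rT}+BJB^{\rT}-\cV(\Theta)=0 .
\]

Self-adjointness in Theorem~\ref{th:cub}, which is the property verified in \cite{VP}, cannot in general be strengthened to essential self-adjointness. For example, let $X=(q,p)^{\rT}$ consist of the position and momentum operators, and take $m=2$, $J_{12}=1$, $h_1=q^2/2$, $h_2=q$. Then (\ref{C1}) holds, and $H=p^2/2-q^3/12$ has the form (\ref{H}). This operator is in the limit circle case at $+\infty$, and so is not essentially self-adjoint on the Schwartz space \cite[Appendix to Section~X.1]{RS}.

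\section{QUADRATIC STOCHASTIC STABILITY}\label{sec:stab}

It remains to use the self-adjoint part of (\ref{dXX}). Let $\alpha:=\bE X$ be the mean vector, and let $\Sigma:=\bE P-\alpha\alpha^{\rT}$ be the real part of the quantum covariance matrix.

\begin{thm}\label{th:mom}
Let $X$ solve (\ref{qlin}) and satisfy (\ref{CCR}) at $t=0$, where $\Theta$ may be singular, and suppose (\ref{C1}) and (\ref{C2}) hold. Then $\dot\alpha=A\alpha+\beta$ and
\begin{equation}\label{Sigma}
 \dot\Sigma=A\Sigma+\Sigma A^{\rT}-\cV(\Sigma)+BVB^{\rT}-\cE(\alpha)-\cV(\alpha\alpha^{\rT})+\cR(\Theta)/4 .
\end{equation}
Moreover, $\cR(\Theta)=0$.
\end{thm}

\begin{proof}
The noise terms have zero mean in the vacuum, so (\ref{qlin}) gives the equation for $\alpha$. By Theorem~\ref{th:CCR}, $C=\Theta$, and hence the drift of $P$ in (\ref{dXX}) is
\[
 AP+PA^{\rT}+\beta X^{\rT}+X\beta^{\rT}+BVB^{\rT}-\cE(X)-\cV(P)+\cR(\Theta)/4 .
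\]
Averaging it and subtracting the time derivative of $\alpha\alpha^{\rT}$ yields (\ref{Sigma}).

For the last assertion, note that the matrices $\widetilde R_j:=\Theta R_j\Theta$ are symmetric, and
\[
 \sum_{j,k}J_{jk}\widetilde R_jT\widetilde R_k=\cR(\Theta T\Theta).
\]
By (\ref{C1}), this vanishes for $T\in\mS_n$. The cyclic argument of Lemma~\ref{lem:sym}, applied to the array $\kappa$ formed from $\widetilde R_1,\ldots,\widetilde R_m$, shows that it vanishes for every $T\in\mR^{n\times n}$. Taking for $T$ the pseudoinverse of $\Theta$, for which $\Theta T\Theta=\Theta$, gives $\cR(\Theta)=0$.
\end{proof}

Thus, the term $\cR(\Theta)/4$, which is allowed to be nonzero in \cite{VP}, can be dropped. The quadratic stability criterion of that paper follows from (\ref{Sigma}). Suppose the operator $\cA(T):=AT+TA^{\rT}-\cV(T)$ on $\mS_n$ has its spectrum in the open left half-plane. Since $V\succcurlyeq0$, the map $-\cV(T)=\sum_{j,k}v_{jk}(\Theta R_j)T(\Theta R_k)^{\rT}$ preserves positive semi-definiteness, and variation of constants gives $\re^{t\cA}(I_n)\succcurlyeq\re^{tA}\re^{tA^{\rT}}$ for $t\geqslant0$. Hence, $A$ is Hurwitz, and $\alpha$ and $\Sigma$ converge to the unique equilibrium of the equations in Theorem~\ref{th:mom}.

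\end{document}
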